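# Exact Few-Step Unmasking through Mixtures: A Square-Root Law for Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models draw the tokens of one step independently, and a shared latent variable can restore the correlations that this loses. We ask how large the latent must be for an $N$-step model to reproduce an arbitrary distribution on $D$ tokens *exactly*. We study mixtures of product samplers that never remask, where each component selects positions by its own deterministic, value-adaptive rule. For binary data and $N\ge2$, we prove that (i) every distribution is an exact mixture of $\exp(O(D\log^5N/\sqrt N))$ such samplers, and (ii) some distributions require $\exp(\Omega(D/(\sqrt N\log^3N)))$ of them, provided that $D\ge CN\log N$. The worst-case number of latent bits per token is therefore $N^{-1/2}$, up to powers of $\log N$. For any fixed larger alphabet, the same lower bound holds, and we prove an upper bound with exponent $1/3$. The results concern representation and do not give an efficient training procedure.

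## 1 Introduction

Masked diffusion models (Austin et al., 2021; Sahoo et al., 2024) generate a sequence by revealing several tokens at a time. Their denoisers are product distributions, so tokens revealed together are conditionally independent.

Hayakawa et al. (2025) identify two ways to recover the missing correlations. One is *composition*: $N$ product steps have error of order $1/N$. The other is *mixing*: a denoiser that receives a random latent $\lambda$ can represent any distribution. Their method, Di4C, exchanges steps for mixing.

This leaves open the rate of exchange. Their universality argument spends one mixture component on each possible sequence, and their distillation guarantee is useful only if the student is expressive enough. For $D$ bits, the two extremes are known. One step needs $2^{D-1}$ components (Montúfar, 2013), and $D$ steps need a single component.

Convergence bounds do not determine what happens in between, because they control an average over typical sequences. In an exact mixture, each weighted component must lie below the data distribution at *every* sequence. In particular, it can never produce a sequence that the data forbid. We establish the following.

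**A universal upper bound.** Theorem 1 represents every distribution on $D$ bits exactly with $N$ steps and $O(D\log^5N/\sqrt N)$ latent bits. It assumes nothing about the support, the correlations or the range of the probabilities. For a fixed larger alphabet, the bound is $O(D\log^3N/N^{1/3})$.

**A matching binary exponent.** Theorem 2 shows that $\Omega(D/(\sqrt N\log^3N))$ latent bits can be necessary when $D\ge CN\log N$. This holds even though positions may depend on both the latent and the generated values.

**A pointwise decoupling method.** Lemma 1 turns a KL bound against a nondegenerate product distribution into a pointwise product lower bound on a block of coordinates. Lemmas 2 and 3 propagate such bounds along all trajectories and make them tight.

Section 2 defines the model, Section 3 describes the construction, and Section 4 states the theorems. Sections 5 and 6 discuss earlier work and limitations. Complete proofs are in Appendix A.

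## 2 Preliminaries

### 2.1 Product samplers

Let $\mathcal S$ be a finite alphabet with $|\mathcal S|\ge2$. Unnamed constants $C$ depend only on $|\mathcal S|$, and logarithms are natural.

A *measure* $\nu$ on $\mathcal S^W$ is a nonnegative function, with mass $|\nu|$ and marginals $\nu_B$. For a distribution $P$, write $\mathrm{KL}(P\|\nu)=\sum P\log(P/\nu)$, which is at least $-\log|\nu|$. Let $\bar P$ be the product of the marginals of $P$. The total correlation $\mathrm{TC}(P)=\mathrm{KL}(P\|\bar P)$ is the least divergence from $P$ to a product distribution.

An **$N$-step sampler** starts with all coordinates masked. At each step, it selects a set of masked coordinates as a deterministic function of the history. It fills them independently, from distributions that may depend arbitrarily on the history. After at most $N$ steps, nothing is masked. We identify a sampler with its output law, and call its nonnegative multiples **$N$-step measures**.

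A point mass needs one step, and every measure on $\mathcal S^W$ is a $|W|$-step measure. Samplers also concatenate: if $\mu$ is an $n$-step measure and each $\mu_y$ is an $n'$-step sampler on the other coordinates, then $\mu(y)\mu_y(x)$ is an $(n+n')$-step measure.

### 2.2 Mixtures of product samplers

For a distribution $q_0$ on $\mathcal S^D$, let $K_N(q_0)$ be the least $K$ for which
$$q_0=\sum_{\lambda=1}^K\pi_\lambda\,p_\lambda,$$
where $\pi$ is a probability vector and each $p_\lambda$ is an $N$-step sampler.

The latent is drawn once and is visible at every step. Any randomness in the choice of positions counts as part of it. Di4C instead redraws its latent at each step. Independent draws of that kind can be collected into one tuple, so our lower bound covers them, once the randomness of the positions is also counted. Our upper bound uses a persistent latent.

## 3 Peeling for exact mixtures

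### 3.1 Tight minorants

If $\mu\le\nu$ pointwise, the **tight set** of $\mu$ is $\{x:\mu(x)=\nu(x)>0\}$.

**Proposition 1.** *Suppose that every nonzero measure $\nu$ on $\mathcal S^D$ has an $N$-step minorant whose tight set contains at least a fraction $e^{-R}$ of $\operatorname{supp}\nu$. Then $K_N(q_0)\le1+e^RD\log|\mathcal S|$ for all $q_0$.*

*Proof.* Subtract such a minorant from $q_0$ and repeat on the remainder. After $K$ subtractions, at most $|\mathcal S|^D\exp(-Ke^{-R})$ support points remain. ∎

The remainders are arbitrary measures, so the construction cannot rely on any structure in $q_0$.

### 3.2 Product minorants on one block

Call a product distribution $\alpha$ **$p$-regular** if every nonzero $\alpha_i(a)$ is at least $p$.

**Lemma 1 (one block).** *Let $\alpha$ be $p$-regular on $w$ coordinates, let $k=\mathrm{KL}(P\|\alpha)<\infty$, and let $m$ be an integer with $1\le m\le pw/128$. There are a set $B$ of $m$ coordinates and a product measure $\pi\le P_B$ with*
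$$-\log|\pi|\le Cm\Big(\frac mw+\frac{k}{pw}\Big).$$

A divergence $k/w$ per coordinate permits conditional biases of order $\sqrt{k/w}$. Deleting enough mass to cancel these biases would cost that square root. We instead absorb each bias into a Gaussian latent. This gives a mixture of nearby products, which dominates the geometric mean of its components, at a loss of only second order. The latents reveal information about the other coordinates, and we pay for this by marginalizing out coordinates that are not selected.

### 3.3 From one block to a window

In the next two lemmas, $\alpha$ is $p$-regular on a *window* of $w\ge1$ coordinates, and $E\subseteq\operatorname{supp}\alpha$ has $\alpha(E)\ge e^{-k}$. We fix $0<\tau\le p/512$ and put $\ell=\log(1/\tau)$.

**Lemma 2 (one window).** *There is a measure $\mu\le\alpha\mathbf 1_E$ with at most $C\ell^3/(p\tau)$ steps and $-\log|\mu|\le4k+C\tau w$.*

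Direct iteration of Lemma 1 is too costly. Every outcome of a block must be continued, and the loss on the worst outcome increases the divergence in the next step. We therefore re-optimize a variational problem at each node. Its maximizer has a total correlation that decreases *quadratically* under subsampling, which keeps this feedback bounded.

**Lemma 3 (one window, arbitrary weights).** *For any measure $\nu$ that is positive on $E$, there is a measure $\mu\le\nu\mathbf 1_E$ with at most $C\ell^4/(p\tau)$ steps whose tight set $G$ satisfies*
$$-\log\alpha(G)\le C\big(\ell k+\tau w+\ell^2\log(w\ell)\big).$$

This bound does not depend on the values of $\nu$. That is why the final mixture is finite, with a size bounded uniformly over all targets.

## 4 Theoretical analysis

### 4.1 Small mixtures of few-step samplers are universal

**Theorem 1 (upper bound).** *Let $N\ge2$ and let $q_0$ be any distribution on $\mathcal S^D$. Then*
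$$\log K_N(q_0)\le\begin{cases}CD\,\log^5N/\sqrt N,&|\mathcal S|=2,\\[2pt] CD\,\log^3N/N^{1/3},&|\mathcal S|\ge3.\end{cases}$$

*Proof (sketch).* We ignore logarithms. For the uniform law on the current support, a product teacher with $1/\tau$ windows has KL error about $\tau D$. Lemma 3 replaces each teacher step by $1/(p\tau)$ steps and produces a tight minorant. Smoothing the teacher gives $p\approx\tau$, and hence $\tau^{-3}$ steps.

For bits, we instead postpone coordinates whose conditional law is too skewed. Coordinates postponed to scale $p$ have entropy at most about $p$, so they need only $p/\tau$ windows. Each scale then takes $\tau^{-2}$ steps. See Appendix A.4. ∎

Taking the heaviest component gives a consequence that involves no latent.

**Corollary 1.** *For every nonempty $\Omega\subseteq\{0,1\}^D$ and $N\ge2$, some $N$-step sampler always outputs an element of $\Omega$ and has min-entropy at least $\log|\Omega|-CD\log^5N/\sqrt N$.*

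### 4.2 The square root cannot be improved

**Theorem 2 (lower bound).** *There are absolute constants $c,C>0$ with the following property. If $N\ge2$ and $D\ge CN\log N$, there is a distribution $q_0$ on $\mathcal S^D$ such that every $N$-step sampler $p$ satisfies*
$$\max_{x:\,p(x)>0}\log\frac{p(x)}{q_0(x)}\ge\frac{cD}{\sqrt N\log^3N}.$$

Since $\pi_\lambda p_\lambda\le q_0$, the right-hand side is a lower bound on every $\log(1/\pi_\lambda)$. It therefore bounds both $\log K_N(q_0)$ and the entropy of any exact latent from below.

*Proof (sketch).* The target consists of independent weak spin glasses. A counting argument shows that no revealing order makes most groups of spins conditionally close to independent. Choosing the worst outcome of each group accumulates the stated likelihood ratio. See Appendix A.5. ∎

As $K_N$ is nonincreasing in $N$, evaluating both theorems at $N=\lceil D^{2/3}\rceil$ gives the following.

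**Corollary 2.** *For binary data, the worst-case value of $\min_N\{N+\log K_N(q_0)\}$ is $D^{2/3}$, up to powers of $\log D$.*

## 5 Related work

**Steps without a latent.** KL bounds of order $D\log|\mathcal S|/N$ are due to Li and Cai (2025), Lavenant and Zanella (2025), and Chen et al. (2025). Our Lemma 5 is a variant of these bounds and of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Wen et al. (2026) study deterministic value-adaptive rules like those of our components. They give binary targets that need $\Theta(D/\log D)$ rounds at constant KL error.

**A latent without steps.** The one-step problem is that of common information (Wyner, 1975) and its exact version (Kumar et al., 2014). Austin (2020) and Eldan (2020) decompose measures into components that are close to products in transport distance or in covariance. Such closeness does not give pointwise domination.

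**Both resources.** Our question comes from Hayakawa et al. (2025). The closest quantitative study is Huang (2026), on shared randomness and parallel rounds for uniform permutations. Theorem 1 concerns all distributions over a fixed alphabet.

**Techniques.** Replacing coordinates one at a time in Lemma 1 was suggested by the sequential knockoff construction (Candès et al., 2018; Gimenez and Zou, 2019). The Gaussian latents are in the spirit of the Hubbard–Stratonovich transform. Inequality (6) below is a form of entropic independence (Anari et al., 2022).

## 6 Conclusion

For binary data, exact generation in $N$ product steps takes $D/\sqrt N$ latent bits in the worst case, up to powers of $\log N$ and for $N\log N\lesssim D$.

Three limitations remain. First, for fixed alphabets with three or more symbols, we only place the exponent between $1/3$ and $1/2$. A token can have a rare symbol and high entropy at the same time, which defeats our postponement argument. The binary upper bound does apply if tokens may be revealed bit by bit. Second, the logarithmic factors are not optimized. Third, the components are unrestricted functions of the history, and we have not shown that small networks can represent or learn them.

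## A Proofs

### A.1 Proof of Lemma 1

Set
$$\theta=\frac mw,\qquad\eta=\frac{64\theta}p\le\frac12,\qquad s=1-\eta,\qquad h_*=\frac{2k}w+2|\mathcal S|\theta p.$$
If $h_*>p/16$, then $\theta+k/(pw)\ge1/(32|\mathcal S|)$, and the heaviest atom of any $P_B$ suffices. So assume $h_*\le p/16$, and restrict each coordinate to $\operatorname{supp}\alpha_i$.

**One coordinate.** We omit the index $i$. For a distribution $\rho$, put
$$\mathcal H(\rho)=\sum_a\big(\sqrt{\rho(a)}-\sqrt{\alpha(a)}\big)^2,\qquad A(\rho)=\sum_a\rho(a)^s\alpha(a)^\eta.$$
Hölder's inequality gives
$$A(\rho)\le(1-\mathcal H(\rho)/2)^{2\eta}\le e^{-\eta\mathcal H(\rho)}.\tag{1}$$

Let $\kappa_b$ be the law of independent Gaussians $z_a$ with means $b_a$ and variances $\sigma_a^2=64\theta/\alpha(a)$. Define
$$c(z)=\exp\sum_a\alpha(a)\Big(z_a-\frac{\sigma_a^2}2\Big),\qquad\phi_z(a)=\frac{\alpha(a)e^{z_a-\sigma_a^2/2}}{c(z)}.$$
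Then
$$\sum_a\alpha(a)\log\frac{\phi_z(a)}{\alpha(a)}=0.\tag{2}$$
If $\mathcal H(\rho)\le p/4$, let $b_a=\log(\rho(a)/\alpha(a))$ and $\omega_\rho=c\cdot d\kappa_b/d\kappa_0$. Otherwise let $\omega_\rho=0$. We claim that
$$\int\omega_\rho(z)\phi_z(a)\,d\kappa_0\le\rho(a),\qquad\int\omega_\rho^s\,d\kappa_0\ge e^{-32|\mathcal S|\theta}\Big(1-\frac{8\mathcal H(\rho)}p\Big).\tag{3}$$

Both claims are trivial if $\mathcal H(\rho)>p/4$. Otherwise $t_a=\sqrt{\rho(a)/\alpha(a)}-1$ satisfies $|t_a|\le1/2$ by regularity, and the first claim is the formula for a lognormal mean.

For the second claim, $|b_a|\le3|t_a|$ and $e^{b_a}-1-b_a\le3t_a^2$. Hence $\sum\alpha(a)b_a^2\le9\mathcal H$ and $-3\mathcal H\le\sum\alpha(a)b_a\le0$. Completing the square and applying Jensen's inequality gives
$$\int\omega_\rho^s\,d\kappa_0=\exp\Big(-s\eta\sum_a\frac{b_a^2}{2\sigma_a^2}\Big)\int c^s\,d\kappa_{sb}\ge\exp\Big(-\frac{9\mathcal H}{2p}-3\mathcal H-32|\mathcal S|\theta\Big).$$
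This proves (3).

**An invariant.** We maintain a set $B$ of accepted coordinates, a set $U$ of unexamined coordinates, and a function $g(z_B,x_U)\ge0$ such that
$$P_{B\cup U}(y,x)\ge\alpha_U(x)\int g(z,x)\prod_{i\in B}\phi_{z_i}(y_i)\,d\kappa_0(z).\tag{4}$$
Let $\Psi=\mathbb E g^s$, where $\mathbb E$ refers to $\kappa_0\otimes\alpha_U$. Initially $B=\emptyset$ and $g=P/\alpha$, so $\Psi\ge e^{-\eta k}$ by Jensen's inequality.

The invariant always yields a product minorant. Sum (4) over $x$ and apply Jensen's inequality under the law with density $g/\mathbb Eg$, whose expectation we write as $\mathbb E_g$. This gives
$$P_B(y)\ge(\mathbb Eg)\prod_{i\in B}\exp\big(\mathbb E_g\log\phi_{z_i}(y_i)\big)=:\pi(y).$$
These expectations exist because $\log\phi_z$ is affine in $z$ and every $g$ below grows at most exponentially. By (2) and Jensen's inequality under $\alpha_i$, each factor of the product has mass at least one. Thus
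$$1\ge|\pi|\ge\mathbb Eg\ge\Psi^{1/s}.\tag{5}$$

**Examining a coordinate.** For $i\in U$, write $g=\bar g\,\rho(x_i)/\alpha_i(x_i)$. Here $\bar g$ is the average of $g$ over $x_i\sim\alpha_i$, and the distribution $\rho$ depends on the other variables. Then $\Psi=\mathbb E[\bar g^sA(\rho)]$. Let $h$ be the mean of $\mathcal H(\rho)$ under the density $\bar g^sA(\rho)/\Psi$.

- If $h>h_*$, discard $i$ and replace $g$ by $\bar g$. By (1) and Jensen's inequality, $\log\Psi$ increases by at least $\eta h_*$.
- If $h\le h_*$, accept $i$ and replace $g$ by $\bar g\,\omega_\rho(z_i)$. By (3) and $A\le1$, the new $\Psi$ is at least $\Psi e^{-32|\mathcal S|\theta}(1-8h/p)$. So $\log\Psi$ decreases by at most $L=32|\mathcal S|\theta+16h_*/p$.

Both operations preserve (4). Stop when $|B|=m$.

If $U$ were exhausted first, at least $3w/4$ coordinates would have been discarded. We would then have
$$\log\Psi\ge-\eta k+\tfrac34w\eta h_*-mL=\tfrac12\eta w|\mathcal S|\theta p>0,$$
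contrary to (5). Hence $m$ coordinates are accepted, and (5) gives $-\log|\pi|\le2(\eta k+mL)$, as required. ∎

### A.2 Proof of Lemma 2

For a box $T=\prod_iT_i\subseteq\operatorname{supp}\alpha$, let $\alpha^T$ be $\alpha$ conditioned on $T$. For a nonzero measure $\nu\ll\alpha$ and $c\in[1,2]$, define
$$F_c(\nu)=\max_{T,P}\big\{-\mathrm{KL}(P\|\nu)-\mathrm{KL}(P\|\alpha^T)-c\,\mathrm{TC}(P)\big\}.$$
We use the same definition on subsets of the coordinates. The function $F_c(\nu)$ is nonincreasing in $c$ and at most $\log|\nu|$. Taking $P=\alpha(\cdot\mid E)$ gives $F_2(\alpha\mathbf 1_E)\ge-4k$.

Below, $n$ is the current number of coordinates and $\gamma=2+c$.

**Properties of a maximizer.** For any product distribution $\beta$, the Gibbs variational principle gives
$$F_c(\nu)\ge\gamma\log\sum_x\big(\nu\,\alpha^T\beta^c\big)^{1/\gamma}(x).$$
Let $(T,P)$ be a maximizer. Taking $\beta=\bar P$ shows that $P=(\nu\alpha^T\bar P^c)^{1/\gamma}/Z$ and $F_c(\nu)=\gamma\log Z$. For $Q\ll P$, the objective at $(T,Q)$ therefore equals
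$$F_c(\nu)-\gamma\,\mathrm{KL}(Q\|P)+c\sum_i\mathrm{KL}(Q_i\|P_i).$$
By maximality,
$$\sum_i\mathrm{KL}(Q_i\|P_i)\le3\,\mathrm{KL}(Q\|P).\tag{6}$$

If $0<P_i(a)<1$, take $Q=P(\cdot\mid x_i\ne a)$ and delete $a$ from $T_i$. The deletion increases the objective by at least $-\log(1-p)$. Maximality forces $(1-P_i(a))^\gamma\le1-p$. Hence $\bar P$ is $(p/4)$-regular.

**Quadratic subsampling.** We claim that for each $j\le n$, some set $A$ of size $j$ has
$$\mathrm{TC}(P_A)\le18(j/n)^2\,\mathrm{TC}(P).\tag{7}$$
This is trivial for $j>n/4$, so assume $j\le n/4$.

Let $X\sim P$, and let $d_l$ be the mean of $I(X_i;X_A)$ over $|A|=l$ and $i\notin A$. The $d_l$ are nondecreasing, and the mean total correlation of a $j$-set is $\sum_{l<j}d_l$. In particular, $d_l\le\mathrm{TC}(P)/(n-l)$.

For disjoint $A,A'$, apply (6) to $Q(x)=P(x_{A'}\mid X_A=a)\,P(x\mid x_{A'})$ and average over $a$. This gives
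$$\sum_{i\in A'}I(X_i;X_A)\le3I(X_{A'};X_A).$$
Average over sets with $|A'|=\lfloor n/2\rfloor$ and $|A|=l\le n/4$. By the chain rule, the mean of $I(X_{A'};X_A)$ is at most $\sum_{r<l}d_{|A'|+r}\le4l\,\mathrm{TC}(P)/n$. Thus $d_l\le36l\,\mathrm{TC}(P)/n^2$, and summing proves (7).

**One step.** Put $\vartheta=c_1p/\ell^2$ and $\epsilon=\tau\vartheta$, where $c_1>0$ is a small constant. Suppose $n>1/\epsilon$. Apply (7) with $j=\lceil\vartheta n\rceil$, and then apply Lemma 1 to $P_A$ and $\bar P_A$ with $m=\lfloor\epsilon n\rfloor$. This is allowed because $m/j\le\tau\le p/512$. We obtain a product measure $\pi\le P_B$ with
$$-\gamma\log|\pi|\le C_1\tau m+\zeta\,\mathrm{TC}(P),\qquad\zeta=C_1\epsilon\vartheta/p,$$
where $C_1$ does not depend on $c_1$.

For $y\in\operatorname{supp}\pi$, apply the Gibbs bound to $\nu(y,\cdot)$ with the restrictions of $T$ and $\bar P$. It gives
$$e^{F_c(\nu(y,\cdot))}\ge\frac{Z^\gamma P_B(y)^\gamma}{\alpha^T_B(y)\bar P_B(y)^c}\ge\frac{Z^\gamma\pi(y)^\gamma}{\alpha^T_B(y)\bar P_B(y)^c}=:\pi'(y).\tag{8}$$
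Set $\pi'=0$ elsewhere. This is a product measure, and Hölder's inequality gives $|\pi'|\ge Z^\gamma|\pi|^\gamma$. Thus
$$\log|\pi'|\ge F_c(\nu)-C_1\tau m-\zeta\,\mathrm{TC}(P).\tag{9}$$

**Paying for the last term.** Let $r_0=\lceil\log_2(\tau^{-1}\log|\mathcal S|)\rceil+2$. For $0\le r\le r_0$, choose a maximizer at the parameter $c-2\zeta r$, and call its total correlation $k_r$. Using it as a competitor at the next parameter gives
$$F_{c-2\zeta(r+1)}(\nu)\ge F_c(\nu)+2\zeta k_r.$$
Every $k_r$ is at most $n\log|\mathcal S|$, so some $r<r_0$ has $k_{r+1}\le2k_r+\tau n$.

Use (8) and (9) at the parameter $c-2\zeta(r+1)$. Provided $\zeta\le\epsilon$, we obtain a product measure $\pi'$ on $m$ coordinates with
$$\log|\pi'|\ge F_c(\nu)-C\tau m,\qquad\pi'(y)\le e^{F_{c-2\zeta r_0}(\nu(y,\cdot))}\quad\text{for }y\in\operatorname{supp}\pi'.\tag{10}$$

**Iteration.** Start from $c=2$ and apply (10) on every branch until $n\le\max\{\tau w,1/\epsilon\}$. This takes at most $3\ell/\epsilon$ steps, and the block sizes are the same on all branches. The total decrease in $c$ is at most $6C_1c_1r_0/\ell$. For small $c_1$, this is at most one, and $\zeta\le\epsilon$ also holds.

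At a terminal node, keep the whole measure if $n\le1/\epsilon$, and keep its heaviest atom otherwise. This takes at most $1/\epsilon$ steps and retains mass at least $e^{F_c(\nu)}|\mathcal S|^{-\tau w}$.

Now work backward. Suppose that each child $y$ has a minorant $\mu_y$ of mass at least $e^{-b}\pi'(y)$. Then $e^{-b}\pi'(y)\mu_y/|\mu_y|$ is a minorant at the parent, with one more step. By (10), the root has a minorant of log-mass at least $-4k-C\tau w$. It has at most $4\ell/\epsilon\le C\ell^3/(p\tau)$ steps. ∎

### A.3 Proof of Lemma 3

**Step 1: making a minorant tight.** Let $\mu\le\nu$ be a nonzero $n$-step measure on at most $w$ coordinates. We construct an $(n+2)$-step minorant whose tight set has $\nu$-mass at least $|\mu|/(|\mathcal S|w)$.

If some atom of $\nu$ has mass at least $|\mu|$, use that atom. Otherwise, order the coordinates within each block, so that $\mu$ becomes a tree that reveals one coordinate per level. For $x\in\operatorname{supp}\mu$, let $t(x)\ge1$ be the first level at which its node has $\mu$-mass at most $\nu(x)$. Choose $t$ with $\mu\{t(x)=t\}\ge|\mu|/w$.

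Consider a node $u$ at level $t-1$ that has such descendants, and let $x_u$ maximize $\nu$ among them. They all lie in children of mass at most $\nu(x_u)$, so their total $\mu$-mass is at most $|\mathcal S|\nu(x_u)$. Also, $\mu(u)>\nu(x_u)$.

Raise the mass of the child leading to $x_u$ to $\nu(x_u)$, and send all of it to $x_u$. Scale down the other children so that the mass of $u$ is unchanged. Doing this at every such $u$ gives a minorant that is tight at every $x_u$. Level $t$ becomes a step of its own, which adds at most two steps.

**Step 2: weights in a bounded range.** On a set $A$ of at most $w$ coordinates, suppose that $\nu$ takes values in $[r,r|\mathcal S|^w]$ on $U\subseteq\operatorname{supp}\alpha_A$, where $r>0$. The ratio $\nu/\alpha$ falls into at most $Cw\ell$ dyadic classes. Choose the class $U'$ of largest $\alpha$-measure, and let $b$ satisfy $b\alpha\le\nu\le2b\alpha$ on it.

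Apply Lemma 2 to $U'$, multiply the result by $b$, and apply Step 1 to $\nu\mathbf 1_{U'}$. In $C\ell^3/(p\tau)$ steps, we obtain a minorant with a tight set $G\subseteq U$ such that
$$\log\alpha(G)\ge4\log\alpha(U)-C\tau|A|-C\log(w\ell).\tag{11}$$

**Step 3: arbitrary weights.** We recurse on sets $E'\subseteq\mathcal S^{W'}$, starting from $E$. If $|W'|\le\max\{1,\tau w\}$, keep only the point of $E'$ with largest $\alpha$-mass, with its full weight. Its $\alpha$-mass is at least $\alpha(E')|\mathcal S|^{-|W'|}$.

Otherwise, split $W'$ into halves $A_1,A_2$ whose sizes differ by at most one. Each assignment $u$ of either half determines a fiber of $E'$. We attach an interval $I_u$ to it:

- If $\alpha(E'\mid u)<\alpha(E')/8$, then $I_u=\emptyset$.
- Otherwise, the right endpoint of $I_u$ is the maximum of $\nu$ on the fiber. The left endpoint is the least $r$ for which $\{\nu\le r\}$ holds at least $1/8$ of the fiber's $\alpha$-mass.

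For each $j\in\{1,2\}$, the points $x\in E'$ with $\nu(x)\notin I_{x_{A_j}}$ have mass at most $\alpha(E')/4$. So the two intervals intersect with $\alpha$-probability at least $\alpha(E')/2$.

When two intervals intersect, one contains the left endpoint of the other. The two halves are independent under $\alpha$. Hence there are a half $A$ and a number $r>0$ such that
$$U=\{u\in\operatorname{supp}\alpha_A:r\in I_u\}\quad\text{satisfies}\quad\alpha(U)\ge\alpha(E')/4.$$

Fix $u\in U$. Its fiber contains a point $x^+$ with $\nu(x^+)\ge r$. The subset $L_u=\{\nu\le r\}$ of the fiber has conditional mass at least $\alpha(E')/64$. We build a minorant $\mu_u$ on this fiber.

- If $x^+$ belongs to $L_u$ and carries at least half of its $\alpha$-mass, put $\mu_u=r\delta_{x^+}$. This is tight at $x^+$.
- Otherwise, there are a coordinate $d$ and a symbol $a\ne x^+_d$ such that $E''=L_u\cap\{x_d=a\}$ has conditional mass at least $\alpha(E')/(128|\mathcal S|w)$. Obtain $\mu''$ by recursion on $E''$, and put $\mu_u=\mu''+(r-|\mu''|)_+\delta_{x^+}$. Revealing coordinate $d$ first separates the two terms, so this costs one extra step.

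In both cases, $|\mu_u|\in[r,r|\mathcal S|^w]$. Apply Step 2 to the weights $u\mapsto|\mu_u|$ on $U$, and concatenate with the samplers $\mu_u/|\mu_u|$. The result is a minorant, and it is tight wherever both parts are tight.

The recursion has $O(\ell)$ levels, and throughout it $-\log\alpha(E')\le k+C\ell\log(w\ell)$. Along each branch, the sets $A$ are disjoint. Summing the losses in (11) and the terminal loss proves the lemma. ∎

### A.4 Proof of Theorem 1

We need a form of Lemma 3 that composes across windows.

**Lemma 4.** *Take $\alpha,p,\tau,\ell$ as in Lemma 3, with $w\le D$. Let $P\ll\alpha$, and suppose that $\nu>0$ and $1\le t\le|\mathcal S|^D$ on $\operatorname{supp}P$. Then $\nu\mathbf 1_{\operatorname{supp}P}$ has a minorant with at most $C\ell^4/(p\tau)$ steps whose tight set $G$ satisfies*
$$\log\sum_{y\in G}t(y)\ge\mathbb E_P\log t+H(P)-C\big(\ell\,\mathrm{KL}(P\|\alpha)+\tau w+\ell^2\log(D\ell)\big).$$

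*Proof.* Partition $\operatorname{supp}P$ into the nonempty classes $E_j=\{2^j\le t/\alpha<2^{j+1}\}$. There are at most $CD\ell$ of them. On $E_j$, Lemma 3 gives a tight set with
$$\log\sum_Gt\ge j\log2+C\ell\log\alpha(E_j)-C\big(\tau w+\ell^2\log(D\ell)\big).$$
Average the right-hand side with weights $P(E_j)$. The mean of $j\log2$ is at least $\mathbb E_P\log t+H(P)-\log2$. By data processing, the mean of $\log\alpha(E_j)$ is at least $-\mathrm{KL}(P\|\alpha)-\log(CD\ell)$. Some class does at least as well as the average. ∎

**Lemma 5.** *Let $X$ be a finite random vector. Fix a rule that declares an unrevealed coordinate eligible or not according to its current conditional law. The coordinates can be labelled by $1,\dots,J$ so that the following holds. If round $n$ reveals the set $W_n$ of eligible coordinates with label $n$, then*
$$\sum_n\mathbb E\,\mathrm{TC}(X_{W_n}\mid\text{history})\le\frac1J\sum_iH(X_i).$$

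*Proof.* Draw independent uniform labels. The total correlation in round $n$ is at most $\sum_{i\in W_n}I(X_i;X_{W_n\setminus i}\mid\text{history})$.

Fix $i$ and all the other labels. Let $\mathcal F_n$ be the history after round $n$ of the run in which $i$ is never revealed. If $i$ has label $n$, the true run agrees with this one before round $n$, and it reveals the same other coordinates in round $n$. So $i$ contributes at most $H(X_i\mid\mathcal F_{n-1})-H(X_i\mid\mathcal F_n)$. The average over $n$ is at most $H(X_i)/J$. Sum over $i$ and choose labels that do at least as well as the mean. ∎

We now verify the hypothesis of Proposition 1. Since $K_N\le|\mathcal S|^D$ always, and $K_N=1$ for $N\ge D$, we may assume $N_0\le N\le D$ for a large constant $N_0$. Fix a nonzero measure $\nu$ and let $X$ be uniform on $\Omega=\operatorname{supp}\nu$.

**Composing windows.** Suppose that we reveal at most $M$ windows of $X$, each selected from the history so far. Each window has a conditional law $P$ and a regular reference $\alpha$. Let $\mathcal E$ be the expected sum of $\mathrm{KL}(P\|\alpha)$ over the windows. Let $H_{\rm end}$ be the entropy of $X$ given the final history.

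At each final history, keep one consistent point of $\Omega$ with its full $\nu$-mass. Then work backward, skipping empty windows. At each history, apply Lemma 4, taking as weights the masses of the children's minorants and as $t$ their numbers of tight points. Concatenate the result with the children's normalized minorants.

By the entropy chain rule, the minorant at the root is tight on at least $e^{-R}|\Omega|$ points, where
$$R\le H_{\rm end}+C\big(\ell\mathcal E+\tau D+M\ell^2\log(D\ell)\big).\tag{12}$$

**Binary alphabets.** Run phases $j=1,2,\dots$ with $p_j=2^{-j}$, for as long as $p_j\ge512\tau$. In phase $j$, apply Lemma 5 to the conditional law of the remaining coordinates, with $J_j=\lceil p_j\ell^2/\tau\rceil$. A coordinate is eligible if both of its values have conditional probability at least $p_j$. The reference of each window is the product of its conditional marginals, which is $p_j$-regular.

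A coordinate that survives phase $j$ was ineligible in its round. Its conditional entropy was then at most $Cp_j\ell$, and further conditioning cannot increase this on average. So phase $j$ begins with an expected sum of marginal entropies of at most $CDp_j\ell$. This also holds trivially for $j=1$.

Each of the $O(\ell)$ phases therefore contributes at most $CD\tau/\ell$ to $\mathcal E$. Hence
$$\mathcal E\le CD\tau,\qquad H_{\rm end}\le CD\tau\ell,\qquad M\le C\ell^2/\tau.$$
The number of steps is at most
$$1+\sum_j\frac{CJ_j\ell^4}{p_j\tau}\le\frac{C\ell^7}{\tau^2}.$$
Take $\tau=C_2(\log N)^{7/2}/\sqrt N$, with $C_2$ large enough that this is at most $N$. For $N_0$ large, we have $\tau\le2^{-10}$ and $\ell\le\log N$. Since $\log D\le D\log N/N$, inequality (12) gives $R\le CD\log^5N/\sqrt N$.

**General alphabets.** Use one phase with $J=\lceil1/\tau\rceil$, in which all coordinates are eligible. Put $p=512\tau$ and $\alpha_i(a)=(1-|\mathcal S|p)P_i(a)+p$. For $|\mathcal S|p\le1/2$, this reference is $p$-regular and satisfies
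$$\mathrm{KL}(P\|\alpha)\le\mathrm{TC}(P)+2|\mathcal S|pw.$$
Thus $\mathcal E\le CD\tau$ and $H_{\rm end}=0$, and there are at most $C\ell^4/\tau^3$ steps. Taking $\tau=C_2(\log N)^{4/3}/N^{1/3}$ gives $R\le CD\log^3N/N^{1/3}$.

In both cases, Proposition 1 finishes the proof, since its additional $O(\log D)$ term is absorbed. ∎

### A.5 Proof of Theorem 2

We use two symbols, written $\pm1$. A sampler that can output any other symbol has an infinite likelihood ratio, so we may ignore those symbols. Write $u$ for the uniform distribution on any cube. Put
$$\delta=10^{-6},\qquad k=\lceil C_0\log N\rceil,\qquad n=4Nk,\qquad\beta=\frac{\delta}{16k^2\sqrt N},$$
where $C_0$ is a large absolute constant. For signs $J_{ij}$, define a spin glass on $\{\pm1\}^n$ by
$$q_J(x)\propto\exp\Big(\beta\sum_{i<j}J_{ij}x_ix_j\Big).$$

**The cost of a group.** For a positive distribution $\nu$ on a cube, let
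$$\Gamma(\nu)=\min_\pi\max_y\log\frac{\pi(y)}{\nu(y)^{1-\beta}u(y)^\beta},$$
where $\pi$ ranges over product distributions. Let $\tilde\nu$ be the normalization of $\nu^{1-\beta}u^\beta$. Then
$$\Gamma(\nu)=(1-\beta)\mathrm{KL}(\tilde\nu\|\nu)+\beta\,\mathrm{KL}(\tilde\nu\|u)+\min_\pi\max_y\log\frac{\pi(y)}{\tilde\nu(y)},$$
and all three terms are nonnegative.

Call $\nu$ *cheap* if $\Gamma(\nu)<\delta\beta$. In that case $\mathrm{KL}(\tilde\nu\|u)\le\delta$, and $\tilde\nu$ is within total variation $\delta\beta$ of a product distribution $\pi$.

**Few couplings are cheap.** Fix a positive function $f$ on $\{\pm1\}^k$, and consider the family
$$\nu_J\propto f(y)\exp\Big(\beta\sum_{i<j\le k}J_{ij}y_iy_j\Big).$$
To each cheap $\nu_J$, assign the mean vector of its $\pi$, rounded down to a grid of mesh $\delta\beta$. We show that this assignment is injective.

Suppose that $J$ and $J'$ receive the same vector. The second moments of $\tilde\nu_J$ and $\tilde\nu_{J'}$ then differ entrywise by at most $6\delta\beta$. Let $\Delta=J-J'$ and $Q(y)=\sum_{i<j}\Delta_{ij}y_iy_j$. The entries of $\Delta$ are $0$ or $\pm2$, so
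$$\mathbb E_{\tilde\nu_J}Q-\mathbb E_{\tilde\nu_{J'}}Q\le3\delta\beta\|\Delta\|_2^2.\tag{13}$$

The left-hand side equals $(1-\beta)\beta\int_0^1\operatorname{Var}_{\rho_t}(Q)\,dt$, where $\rho_t=\tilde\nu_{J'+t\Delta}$. By Pinsker's inequality and $|Q|\le k^2$, each $\rho_t$ is within total variation $\sqrt{\delta/2}+2\beta k^2\le1/324$ of $u$.

Bonami's inequality states that $\|g\|_{L^4(u)}\le3\|g\|_{L^2(u)}$ for polynomials $g$ of degree at most two (O'Donnell, 2014, Chapter 9). Together with Cauchy–Schwarz, it gives
$$\mathbb E_{\rho_t}g^2\ge\mathbb E_ug^2-\mathbb E_u\big[g^2(1-\rho_t/u)_+\big]\ge\big(1-9\sqrt{1/324}\big)\mathbb E_ug^2=\tfrac12\mathbb E_ug^2.$$
Take $g=Q-\mathbb E_{\rho_t}Q$. The left-hand side of (13) is then at least $\beta\|\Delta\|_2^2/4$, which forces $\Delta=0$.

Consequently, for $C_0$ large, uniformly random signs are cheap with probability at most
$$\big(3/(\delta\beta)\big)^k\,2^{-k(k-1)/2}\le n^{-10k}.\tag{14}$$

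**One spin glass for all orders.** Fix $x\in\{\pm1\}^n$ and an order of its coordinates. Cut the order into $4N$ consecutive groups of size $k$. Call a group cheap if its $q_J$-law, given the values of $x$ on the earlier groups, is cheap.

This law has the form $\nu_J$ in the signs inside the group, and it does not depend on the signs inside earlier groups. Expose the signs between groups first, and then the signs inside the groups, from last to first. By (14), any $N$ given groups are all cheap with probability at most $n^{-10kN}$.

There are at most $2^nn!\,2^{4N}\le n^{8kN}$ choices of $x$, the order and the $N$ groups. Moreover, by Hoeffding's inequality, $\max_x|\sum J_{ij}x_ix_j|\le n^{3/2}$ except with probability $2(2/e)^n$. We can therefore fix $J$ with both of the following properties:

1. For every $x$ and every order, fewer than $N$ groups are cheap.
2. $\log(q_J/u)\le2\beta n^{3/2}$ everywhere.

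**The worst trajectory.** Let $q_0$ consist of $M=\lfloor D/n\rfloor\ge D/(2n)$ independent copies of $q_J$, with uniform bits in the remaining positions. Given an $N$-step sampler $p$, we construct a trajectory $x$.

List the coordinates of each step copy by copy. This induces an order, and hence groups, in every copy. Divide each step into cells, namely the groups contained entirely in that step and the leftover single coordinates.

For each cell in turn, let $\pi$ be the sampler's product law on it, and let $\nu$ be its $q_0$-law given the earlier values. Choose the value $y$ that maximizes $\pi(y)/(\nu(y)^{1-\beta}u(y)^\beta)$. The logarithm of this ratio is at least $\Gamma(\nu)\ge0$.

In each copy, fewer than $N$ groups are cheap and fewer than $N$ are split between steps. So at least $2N$ cells per copy contribute $\delta\beta$ or more. Summing over all cells gives
$$\log\frac{p(x)}{q_0(x)}+\beta\log\frac{q_0(x)}{u(x)}\ge2MN\delta\beta.$$
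By property 2, the second term is at most $2M\beta^2n^{3/2}\le MN\delta\beta$. Therefore
$$\log\frac{p(x)}{q_0(x)}\ge MN\delta\beta\ge\frac{\delta^2D}{128\,k^3\sqrt N}.\qquad∎$$
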